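# Matrices coupled in a chain: zeros of the generating function and spacing functions for large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahoux, Mehta and Normand wrote the generating function of the spacing functions of $p$ hermitian $n\times n$ matrices, coupled in an open chain, as the determinant of a non-symmetric matrix. We take domains that are finite unions of intervals, and arguments $z_j$ outside $(-\infty,-1]$. We find the exact region where this determinant is non-zero for all $n$, all confining polynomial potentials and all positive couplings. It follows that the number of eigenvalues of any one matrix in an interval is a sum of independent Bernoulli variables, and that the counts in fixed bounded intervals with end points in the bulk become jointly Gaussian. For such intervals we also obtain the asymptotic form of the joint spacing function of the two end matrices. No convexity, one-cut or weak coupling assumption is made.

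## 1. Introduction

Consider first a single $n\times n$ hermitian matrix with weight $\exp[-\operatorname{tr}V(A)]$. The probabilities $E(k,I)$ of finding $k$ eigenvalues in a domain $I$ satisfy [1]
$$\sum_{k=0}^nE(k,I)(1+z)^k=\prod_{k=1}^n(1+z\mu_k),\qquad 0\le\mu_k\le1. \tag{1.1}$$
The $\mu_k$ are real because they are eigenvalues of a symmetric kernel. The number of eigenvalues in $I$ is therefore distributed as a sum of independent Bernoulli variables, and is nearly Gaussian once its variance is large [2,3].

For a chain of $p\ge2$ hermitian matrices the weight is $\exp[-\operatorname{tr}U(A_1,\dots,A_p)]$, where
$$U(x_1,\dots,x_p)=\sum_{j=1}^pV_j(x_j)-\sum_{j=1}^{p-1}c_jx_jx_{j+1}. \tag{1.2}$$
Throughout, a *chain* means that $V_j$ is a real polynomial of even degree $d_j\ge2$ with positive leading coefficient, that $c_j>0$, and that for some $a,b>0$
$$U(x_1,\dots,x_p)\ge a\sum_jx_j^{d_j}-b. \tag{1.3}$$
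Condition (1.3) is automatic if all $d_j\ge4$. A negative $c_j$ is made positive by reflecting the later matrices and their domains. The eigenvalues $\mathbf x_j=(x_{j1},\dots,x_{jn})$ have a density proportional to [4,5]
$$\Delta(\mathbf x_1)\Delta(\mathbf x_p)\prod_{j=1}^{p-1}\det\big[e^{c_jx_{jr}x_{j+1,s}}\big]_{r,s}\ \prod_{j,r}e^{-V_j(x_{jr})}, \tag{1.4}$$
where $\Delta$ is the Vandermonde determinant. This density is positive almost everywhere. Averages will be written $\langle\cdot\rangle$.

Let each domain $I_j$ be a finite union of intervals of positive length with disjoint closures. Let $\chi_j$ be its indicator and $N_j=N_j(I_j)$ the number of eigenvalues of $A_j$ in it. The spacing function $E(k_1,I_1;\dots;k_p,I_p)$ is the probability that $N_j=k_j$ for all $j$. Mahoux, Mehta and Normand [4] proved that its generating function is
$$R(z_1,I_1;\dots;z_p,I_p):=\Big\langle\prod_j(1+z_j)^{N_j}\Big\rangle=\prod_{k=1}^n(1+\lambda_k). \tag{1.5}$$
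The $\lambda_k$ are the eigenvalues of an explicit non-symmetric matrix depending on the $z_j$ and $I_j$. For real $z_j$ they could conclude only that the non-real $\lambda_k$ occur in conjugate pairs.

It is now known that $R$ is also a Fredholm determinant of the Eynard–Mehta kernel, whose resolvent gives the Janossy densities [5–8]. That kernel is not symmetric either, and these identities do not locate the zeros of $R$. Total positivity has been used to show that the associated bi-orthogonal polynomials have real zeros [9,10]. For large $n$, central limit theorems for polynomial linear statistics are known when the recurrence coefficients converge [11]. Local statistics are known for two matrices with one even quartic potential [12] and for weakly coupled convex potentials [13]. For counts in a fixed interval in one-matrix models, see [2,14].

Our main result is a theorem of Lee–Yang type for the determinant (1.5), together with its converse. Suppose $1+z_j\notin(-\infty,0]$ and put $\vartheta_j=\arg(1+z_j)\in(-\pi,\pi)$. Let $\Theta^+$ be the sum of the sizes of all upward jumps of the $p$ functions $\vartheta_j\chi_j$, and $\Theta^-$ the same sum for the downward jumps.

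**Theorem 1.** *Fix $p\ge2$, the domains $I_j$ and such numbers $z_j$. Then $R(z_1,I_1;\dots;z_p,I_p)\ne0$ for every $n$ and every chain if and only if*
$$\Theta^+\le\pi\quad\text{and}\quad\Theta^-\le\pi. \tag{1.6}$$

When $I_j$ consists of $q_j$ bounded intervals, the condition reads $\sum_jq_j|\arg(1+z_j)|\le\pi$. In particular non-real $\lambda_k$ do occur, already for one matrix of a chain and two intervals. The next theorem says what survives of Eq. (1.1). Step functions have finitely many jumps.

**Theorem 2.** *Take any chain and any $n$.*

*(a) If $I_j\ne\mathbb R$ is a single interval and $z_i=0$ for $i\neq j$, then $\lambda_k=z_j\mu_k$ with $0<\mu_k<1$. So $N_j$ is distributed as a sum of $n$ independent Bernoulli variables.*

*(b) Let $X=\sum_j\operatorname{tr}f_j(A_j)$, with real step functions $f_j$ not all constant. Let $\ell$ be the larger of the total size of their upward jumps and the total size of their downward jumps. There are a real $x_0$ and a finite positive measure $\nu$ on $(0,1)$ such that*
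$$\log\langle e^{uX}\rangle=ux_0+\int\log(1-\mu+\mu e^{2\ell u})\,\nu(d\mu),\qquad|\operatorname{Im}u|<\frac{\pi}{2\ell}. \tag{1.7}$$
*If $\sigma^2=\operatorname{Var}X$, the distribution function of $(X-\langle X\rangle)/\sigma$ differs from the standard Gaussian one by at most $C\ell/\sigma$, with $C$ an absolute constant.*

For large $n$ we fix $U$ and use the weight $\exp[-n\operatorname{tr}U]$. We say that $s$ is *in the bulk* of $A_j$ if
$$\liminf_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \frac{\langle N_j([s-\eta,s+\eta])\rangle}{n\eta}>0. \tag{1.8}$$
This holds, for instance, if the limiting level density is bounded below near $s$.

**Theorem 3.** *Take any chain with this scaling. Let each $I_j$ under consideration be a fixed bounded interval whose end points are in the bulk of $A_j$. Put $\bar N_j=\langle N_j\rangle$ and $\sigma_j^2=\operatorname{Var}N_j$.*

*(a) Uniformly in real $(t_1,\dots,t_p)\neq0$,*
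$$\operatorname{Var}\sum_jt_jN_j\ge(1-o(1))\,\frac{\log n}{\pi^2}\,\max_jt_j^2, \tag{1.9}$$
*and the distribution function of the standardized sum is within $O((\log n)^{-1/2})$ of the Gaussian one. The spacing function of any single matrix satisfies, uniformly in $k$,*
$$E(k,I_j)=\frac1{\sqrt{2\pi}\,\sigma_j}\Big[e^{-(k-\bar N_j)^2/2\sigma_j^2}+O\big((\log n)^{-1/2}\big)\Big]. \tag{1.10}$$

*(b) For $j=1$ and $j=p$ one has $\sigma_j=\pi^{-1}\sqrt{\log n}+O(\log\log n)$. The joint spacing function of these two matrices satisfies, uniformly in $k_1,k_p$,*
$$E(k_1,I_1;k_p,I_p)=\frac{\pi}{2\log n}\left[\exp\Big(-\pi^2\frac{(k_1-\bar N_1)^2+(k_p-\bar N_p)^2}{2\log n}\Big)+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\right]. \tag{1.11}$$

For $p=2$, Eq. (1.11) is the full spacing function. For the inner matrices of a longer chain we prove the lower bound (1.9) but not a matching upper bound.

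Section 2 proves that (1.6) is sufficient, and the appendix that it is necessary. Section 3 proves Theorem 2, and Sections 4 and 5 prove Theorem 3.

## 2. Zeros of the generating function

We allow more general weights $\phi_j=\rho_je^{i\theta_j}$. Here $\rho_j$ and $\theta_j$ are right-continuous real step functions, and $\rho_j$ is positive on a non-empty interval and zero elsewhere. Define $\Theta^\pm$ from the jumps of the $\theta_j$. The derivation in [4] applies unchanged and gives
$$Z:=\Big\langle\prod_{j,r}\phi_j(x_{jr})\Big\rangle=C_n\det\Big[\int x_1^ix_p^k\,e^{-U}\prod_j\phi_j(x_j)\,dx_j\Big]_{i,k=0}^{n-1}, \tag{2.1}$$
with $C_n>0$ independent of the $\phi_j$. The sufficiency of (1.6) is the case $\phi_j=1+z_j\chi_j$ of the following statement.

**Proposition 1.** *If $\Theta^\pm\le\pi$ and every jump of every $\theta_j$ has size less than $\pi$, then $Z\ne0$.*

The proof follows the variation of the argument of a complex function along the chain. It uses two classical tools: the variation diminishing property of totally positive kernels [15], and Crofton's formula.

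**Sign changes.** Let $g$ be real, right-continuous and not identically zero, and let $a,b$ be non-zero reals. Denote by $S(a,g,b)$ the supremum of the number of sign changes in
$$a,\ g(x_1),\dots,g(x_m),\ b\qquad(x_1<\dots<x_m), \tag{2.2}$$
zeros being discarded. When finite, it is even if $ab>0$ and odd otherwise. Put
$$(T_jg)(y)=\int e^{c_jxy-V_j(x)}g(x)\,dx .$$
We claim that, if this integral converges absolutely for all $y$,
$$S(a,T_jg,b)\le S(a,g,b). \tag{2.3}$$

We may suppose that $g$ has $k<\infty$ sign changes, its first sign being $\epsilon$. Split the line into consecutive intervals $J_0,\dots,J_k$ with $\epsilon(-1)^ig\ge0$ on $J_i$. Then
$$T_jg=\epsilon\sum_i(-1)^iF_i,\qquad F_i=T_j(|g|1_{J_i}).$$
The determinant $\det[e^{c_jx_ry_s}]$ is positive for increasing arguments. Hence, for $y_0<\dots<y_k$, all minors of $[F_i(y_l)]$ are positive, and the entries of its inverse have signs $(-1)^{i+l}$. Solving for the coefficients $\epsilon(-1)^i$ shows that
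$$\epsilon(-1)^l\,(T_jg)(y_l)>0\quad\text{for at least one } l. \tag{2.4}$$
So $T_jg$ has at most $k$ real zeros and at most $k$ sign changes. If it has $k$ sign changes, its first and last signs are those of $g$, and (2.3) is an equality. Otherwise $S(a,T_jg,b)\le k+1\le S(a,g,b)+1$, and parity gives (2.3).

**Variation of the argument.** For non-zero complex $u,v$, let $d(u,v)\in[0,\pi]$ be the angle between them. For complex $a,g,b$, let $L(a,g,b)$ be the supremum of the sum of the angles between consecutive non-zero terms of (2.2).

Write $u_\alpha=\operatorname{Re}(e^{i\alpha}u)$. The set of $\alpha\in[0,2\pi]$ with $u_\alpha v_\alpha<0$ has measure $2d(u,v)$. Both suprema may be taken over rational points, and adding a point cannot decrease either quantity. Monotone convergence therefore gives
$$L(a,g,b)=\frac12\int_0^{2\pi}S(a_\alpha,g_\alpha,b_\alpha)\,d\alpha. \tag{2.5}$$
Since $T_j$ is real, (2.3) implies
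$$L(a,T_jg,b)\le L(a,g,b). \tag{2.6}$$
From $d(uu',vv')\le d(u,v)+d(u',v')$ we also get
$$L\big(ae^{i\theta_j(-\infty)},\phi_jg,be^{i\theta_j(+\infty)}\big)\le L(a,g,b)+\operatorname{TV}(\theta_j), \tag{2.7}$$
where TV is the total variation.

**Proof of Proposition 1 when $\Theta^\pm<\pi$.** Suppose $Z=0$. A left null vector of the matrix in (2.1) is a non-zero complex polynomial $P$ of degree less than $n$. Set
$$g_1=\phi_1P,\qquad g_{j+1}=\phi_{j+1}T_jg_j .$$
Then $g_pe^{-V_p}$ is orthogonal to all polynomials of degree less than $n$. By (1.3) the integrals converge absolutely and each $T_jg_j$ is entire. By the injectivity of the Laplace transform, no $g_j$ vanishes identically.

Let $b$ be the leading coefficient of $P$ and $a=(-1)^{n-1}b$. For almost all $\alpha$, the polynomial $P_\alpha$ has at most $n-1$ sign changes and ends with the sign of $b_\alpha$. Thus $S(a_\alpha,P_\alpha,b_\alpha)\le n$. This number has the parity of $n-1$, so
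$$L(a,P,b)\le(n-1)\pi .$$

Put $a'=a\exp[i\sum_j\theta_j(-\infty)]$ and $b'=b\exp[i\sum_j\theta_j(+\infty)]$. Repeated use of (2.6) and (2.7) gives
$$L(a',g_p,b')\le(n-1)\pi+\Theta^++\Theta^- .$$
The angle between $b'$ and $(-1)^{n-1}a'$ is at most $|\Theta^+-\Theta^-|$. Hence
$$L\big(a',g_p,(-1)^{n-1}a'\big)\le(n-1)\pi+2\max(\Theta^+,\Theta^-)<(n+1)\pi. \tag{2.8}$$

On the other hand, for almost all $\alpha$ the function $(g_p)_\alpha$ is not identically zero. By orthogonality it has at least $n$ sign changes. By parity, the number $S$ corresponding to the left side of (2.8) is then at least $n+1$. In view of (2.5), this contradicts (2.8).

**The boundary case.** We use induction on the total number of jumps. A jump of $\theta_j$ that is not interior to the support of $\rho_j$ can be removed without changing $Z$. So we suppose all jumps interior and, after complex conjugation if necessary, $\Theta^+=\pi$.

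There are then at least two upward jumps, say of $\theta_j$ at $s$ and of $\theta_{j'}$ at $s'$, with $s<s'$ if $j=j'$. Put
$$D=N_j([s,\infty))-N_{j'}([s',\infty)),\qquad Z_\kappa(t)=\Big\langle e^{\kappa tD}\prod_{l,r}(\rho_le^{i\kappa\theta_l})(x_{lr})\Big\rangle .$$
For small complex $t$, the factor $e^{tD}$ only transfers the amount $\operatorname{Im}t$ from one upward jump to the other. So for $0<\kappa<1$, the case already proved shows that $Z_\kappa$ has no zero in a fixed disc about $0$.

If $Z=Z_1(0)$ vanished, Hurwitz's theorem would force $Z_1\equiv0$. But $Z_1$ is a Laurent polynomial in $e^t$. Its coefficient of $e^{nt}$ is the average (2.1) with $\rho_j$ restricted to $[s,\infty)$ and $\rho_{j'}$ to $(-\infty,s')$. These weights have fewer interior jumps, so the coefficient is non-zero by induction. ∎

**Remark.** The same proof works for $A_1$ alone when the other matrices are held fixed. The determinant is then
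$$\det\Big[\int x^i\phi_1(x)\,e^{c_1xx_{2k}-V_1(x)}\,dx\Big].$$
If it vanishes, $T_1g_1$ is zero at the $n$ distinct points $x_{2k}$, and (2.4) supplies the $n$ sign changes of $(g_1)_\alpha$. By symmetry the same holds for $A_p$.

## 3. Product formulas

**Proof of Theorem 2(a).** For one interval, $\Theta^\pm\le|\vartheta_j|<\pi$. Hence all zeros of $\langle(1+z)^{N_j}\rangle$ lie in $(-\infty,-1]$. The values $N_j=0$ and $N_j=n$ have positive probability, so there are $n$ zeros and none equals $-1$. Write them as $-1/\mu_k$. The matrix of [4] is here $z_j$ times a fixed matrix, whose eigenvalues must then be the $\mu_k$. ∎

Since $|1-\mu+\mu e^{it}|^2=1-4\mu(1-\mu)\sin^2(t/2)$, we obtain for a single interval
$$\sigma_j^2\le n/4,\qquad|\langle e^{itN_j}\rangle|\le e^{-2\sigma_j^2t^2/\pi^2}\quad(|t|\le\pi). \tag{3.1}$$
By the remark above, for $j=1,p$ this also holds conditionally on the other matrices, with the conditional variance.

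**Proof of Theorem 2(b).** Rescale so that $\ell=1$. By Proposition 1, $\psi(u)=\log\langle e^{uX}\rangle$ is analytic for $|\operatorname{Im}u|<\pi$.

We use a reflection argument of Michelen and Sahasrabudhe [16, Section 4], who proved that a zero-free sector implies a Gaussian approximation. For $0<\beta<\pi/2$, the function
$$\operatorname{Re}\psi(x+iy)-\operatorname{Re}\psi\big(x+i(2\beta-y)\big)$$
is harmonic on $0\le y\le\beta$. It is non-negative for $y=0$ and zero for $y=\beta$. It tends to zero uniformly as $x\to\pm\infty$, because $X$ takes finitely many values. It is therefore non-negative on the strip. Differentiating at $y=\beta$ gives $\operatorname{Im}\psi'(x+i\beta)\ge0$.

Let $x_0$ be the smallest value that $X$ takes with positive probability. As a function of $\zeta=e^{2u}$, the difference $\psi'-x_0$ is analytic off $(-\infty,0]$, non-negative on $(0,\infty)$, and has non-negative imaginary part in the upper half plane. Every such function has the form
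$$\alpha_0+\alpha_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+t}\,\omega(dt)$$
with $\alpha_0,\alpha_1\ge0$ and $\omega$ a positive measure [17, Theorem 6.2]. Ours tends to $0$ as $\zeta\downarrow0$ and is bounded on $(0,\infty)$. So $\alpha_0=\alpha_1=0$ and $\omega$ is finite. Integrating in $u$ and putting $\mu=1/(1+t)$ gives (1.7).

Restoring $\ell$, we have $\sigma^2=4\ell^2\int\mu(1-\mu)\,d\nu$. The third derivative of $\log(1-\mu+\mu e^v)$ is bounded by $C\mu(1-\mu)$ for $|v|\le1/2$. Hence
$$\Big|\log\big\langle e^{it(X-\langle X\rangle)}\big\rangle+\tfrac12\sigma^2t^2\Big|\le C\ell\sigma^2|t|^3,\qquad|t|\le\frac1{4\ell}. \tag{3.2}$$
Esseen's smoothing inequality, applied on $|t|\le c/\ell$ with $c$ small, gives the bound $C\ell/\sigma$. ∎

## 4. One matrix in an external source

To use Theorem 2 we need the variances. Write $\tau=n^{-1}\operatorname{tr}$, $F^\circ=F-\langle F\rangle$ and $\|F\|=\langle|F|^2\rangle^{1/2}$.

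**Proposition 2.** *Fix a real polynomial $V$ of even degree $d\geq2$ with positive leading coefficient, an interval $I=[s_-,s_+]$, and $K,\delta>0$. Let $\eta_0>0$ be sufficiently small in terms of these data. Let $A,B$ be random hermitian matrices such that:*

*(i) given $B$, the density of $A$ is proportional to $\exp[-n\operatorname{tr}(V(A)-AB)]$;*

*(ii) the eigenvalues of $A$ have a density of the form $\Delta(\mathbf x)\det[g_k(x_r)]$;*

*(iii) $\langle\tau A^d\rangle\le K$, and each interval $[s_\pm-\eta_0,s_\pm+\eta_0]$ contains on average at least $2\delta n\eta_0$ eigenvalues of $A$.*

*Then the number $N$ of eigenvalues of $A$ in $I$ satisfies*
$$\|N^\circ\|=\pi^{-1}\sqrt{\log n}+O(\log\log n),\qquad\|N^\circ-\mathcal W\|=O(\log\log n), \tag{4.1}$$
*where $\mathcal W$ is a function of $A,B$ with $\langle\mathcal W\mid B\rangle=0$. The estimates depend only on $V,I,K,\delta,\eta_0$.*

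Put $G(z)=(A-z)^{-1}$, $m(z)=\langle\tau G(z)\rangle$ and $\eta=\operatorname{Im}z>0$. We first bound the variance of $\operatorname{tr}G$ from above. Integration by parts will then show that this bound is nearly attained.

**An upper bound.** For a bounded function $\phi$ and a polynomial $P$ of degree less than $n$, let $T(\phi)P$ be the polynomial of degree less than $n$ having the same integrals against all the $g_k$ as $\phi P$. By (ii), $\langle\prod_r\phi(x_r)\rangle=\det T(\phi)$. Expansion to second order gives
$$\|(\operatorname{tr}u(A))^\circ\|^2=\operatorname{tr}\big[T(|u|^2)-T(u)T(\bar u)\big].$$

Take $u(x)=(x-\bar z)/(x-z)$, of modulus one. Then $T(u)T(\bar u)P=P$ whenever $P(\bar z)=0$. So $n-1$ eigenvalues of $T(u)T(\bar u)$ equal $1$. The last one is the determinant $|\langle\prod_ru(x_r)\rangle|^2$, which is non-negative. Since $u=1+2i\eta/(x-z)$,
$$\|(\operatorname{tr}G(z))^\circ\|\le\frac1{2\eta}. \tag{4.2}$$
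Related formulas for ratios of characteristic polynomials can be found in [18].

**Integration by parts.** For a matrix function $H$ of $A$ and $B$, let $\partial_H$ be the derivative with respect to $A$ in the direction $H$, extended complex linearly. Put
$$Y_H=n\operatorname{tr}[(V'(A)-B)H]-\sum_{a,b}\frac{\partial H_{ab}}{\partial A_{ab}}.$$
By (i),
$$\langle Y_H\mid B\rangle=0,\qquad\langle Y_HF\rangle=\langle\partial_HF\rangle. \tag{4.3}$$
Taking $F=Y_{H'}$ and using $\langle Y_{\partial_HH'}\rangle=0$ gives
$$\langle Y_HY_{H'}\rangle=\Big\langle n\operatorname{tr}[H'\,\partial_HV'(A)]+\sum_{a,b,c,e}\frac{\partial H_{ab}}{\partial A_{ce}}\frac{\partial H'_{ce}}{\partial A_{ab}}\Big\rangle. \tag{4.4}$$

For $H=1$ we get $\|Y_1\|\le Cn$ and $\langle Y_1\operatorname{tr}G\rangle=-nm'(z)$. With (4.2) this yields
$$|m'(z)|\le C/\eta. \tag{4.5}$$
Hence $|m|\le C\log n$ for $\eta\ge1/n$. For $1/n\le\eta\le1/2$ we also have
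$$\frac1{|x-z|}\le C+C\int_\eta^1\frac{dv}{(x-\operatorname{Re}z)^2+v^2}.$$
Summing over the eigenvalues and using (4.2) again, we find $\|\,\tau|G(z)|\,\|\le C\log^2n$.

**Regularity of $m$.** We use the master loop equation, a standard device for coupled matrices (see [19]). For $\operatorname{Im}w>0$ define
$$\Phi(z,w)=w-V'(z)-\Big\langle\tau\Big[\frac{V'(A)-V'(z)}{A-z}(B-w)^{-1}\Big]\Big\rangle .$$
Put $w(z)=V'(z)+m(z)$ and suppose $\operatorname{Im}w(z)>0$. For $H=G(z)(B-w(z))^{-1}$, the identity $\langle Y_H\rangle=0$ reads
$$\Phi(z,w(z))=\big\langle(\tau G)^\circ\,\tau H\big\rangle=O\Big(\frac{\log^2n}{n\eta\operatorname{Im}w(z)}\Big). \tag{4.6}$$
By (iii), for bounded $z$,
$$|\Phi(z,w)-w|+|\partial_z\Phi(z,w)|\le C(1+1/\operatorname{Im}w). \tag{4.7}$$

Fix $s=s_\pm$. By (4.7), $\Phi(s,\cdot)$ belongs to a compact family of analytic functions on the upper half plane, and this family does not contain $0$. Moreover, the points with $\operatorname{Im}w\ge\delta/4$ and $|\Phi(s,w)|\le1$ lie in a fixed compact set $\mathcal K$.

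Rouché's theorem, the minimum modulus principle and a finite covering of the family give $|\Phi(s,w)|\ge c\prod_i|w-w_i|$ on $\mathcal K$. There are at most $D$ factors, and $c>0$ and $D\ge1$ depend only on $V,I,K,\delta$. A connected set of diameter $\rho$ has a point at distance at least $\rho/4D$ from all the $w_i$. Therefore
$$\operatorname{diam}\Gamma\le C\sup_{w\in\Gamma}|\Phi(s,w)|^{1/D}\qquad\text{for connected }\Gamma\subset\mathcal K. \tag{4.8}$$

Set
$$\eta_1=(\log n)^{2D+2}/n,\qquad\varepsilon(\eta)=\eta^{1/D}+(\log n)^{-2}.$$
For $\eta_1\le\eta\le\eta_0$, let $\mathcal R_\eta$ be the rectangle $|\operatorname{Re}z-s|\le\eta$, $\eta_1/2\le\operatorname{Im}z\le2\eta$. At the points of $\mathcal R_\eta$ where $\operatorname{Im}w(z)\ge\delta/4$, Eqs. (4.6) and (4.7) give
$$|\Phi(s,w(z))|\le C\varepsilon(\eta)^D, \tag{4.9}$$
with $C$ independent of $\eta_0$.

By (iii), $\operatorname{Im}m(s+i\eta_0)\ge\delta$. For small $\eta_0$ we have $|\operatorname{Im}V'|\le\delta/4$ on $\mathcal R_{\eta_0}$. Follow a path in $\mathcal R_{\eta_0}$ from $s+i\eta_0$, stopping if $\operatorname{Im}w$ reaches $\delta/4$. By (4.8) and (4.9), its image under $w$ has diameter at most $C\varepsilon(\eta_0)$. This is less than $\delta/4$ for small $\eta_0$ and large $n$. So the path never stops, and
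$$\operatorname{Im}w\ge\delta/2,\qquad\operatorname{Im}m\ge\delta/4,\qquad|m|\le C\qquad\text{on }\mathcal R_{\eta_0}. \tag{4.10}$$
Now apply (4.8) to $w(\mathcal R_\eta)$ and use Cauchy's estimate. For $\eta_1\le\eta\le\eta_0$ we obtain
$$|m(s+i\eta)-m(s+i\eta_1)|+\eta\,|m'(s+i\eta)|\le C\varepsilon(\eta). \tag{4.11}$$

**Near equality in (4.2).** Let $z=s+i\eta$ with $\eta_1\le\eta\le\eta_0$. Put $y=\operatorname{Im}m(z)$ and $W(z)=Y_{G(z)}/(2iny)$. Eqs. (4.3) and (4.4) give
$$\big\langle Y_{G(z)}\operatorname{tr}G(\bar z)\big\rangle=-\big\langle\operatorname{tr}G(z)G(\bar z)^2\big\rangle=\frac{in}{2\eta}\Big(\frac y\eta-\overline{m'(z)}\Big),$$
$$\|Y_{G(z)}\|^2=\eta^{-2}\big\langle(\operatorname{Im}\operatorname{tr}G)^2\big\rangle+n\big\langle\operatorname{tr}V''(A)|G|^2\big\rangle .$$
The last term is $O(n^2/\eta)$ by (iii) and (4.10). Using (4.2), (4.10) and (4.11), we see that $\langle W(z)\operatorname{tr}G(\bar z)\rangle$ and $\|W(z)\|^2$ both equal $(1+O(\varepsilon(\eta)))/4\eta^2$. Expanding the square and applying (4.2) once more,
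$$\|(\operatorname{tr}G(z))^\circ-W(z)\|\le C\sqrt{\varepsilon(\eta)}\,/\eta. \tag{4.12}$$

**The count.** Let $N_\eta=\pi^{-1}\int_I\operatorname{Im}\operatorname{tr}G(x+i\eta)\,dx=\operatorname{tr}h_\eta(A)$, where
$$h_\eta(x)=\frac1\pi\Big[\arctan\frac{x-s_-}\eta-\arctan\frac{x-s_+}\eta\Big].$$
Then
$$\partial_\eta N_\eta=-\frac1\pi\operatorname{Re}\big[\operatorname{tr}G(s_-+i\eta)-\operatorname{tr}G(s_++i\eta)\big]. \tag{4.13}$$

The indicator of $I$ differs from $2h_\eta-h_{2\eta}$ by at most $C\sum_\pm\eta^2/[(x-s_\pm)^2+\eta^2]$. Take $\eta=1/n$. By (4.5) and (4.10), $m(s_\pm+i/n)=O(\log\log n)$. With (4.2) this gives $\|N-2N_{1/n}+N_{2/n}\|=O(\log\log n)$. Integrating (4.13) up to $\eta_1$ and using (4.2), we get
$$\|N^\circ-N_{\eta_1}^\circ\|=O(\log\log n). \tag{4.14}$$

Define
$$\mathcal W=\frac1\pi\int_{\eta_1}^{\eta_0}\operatorname{Re}\big[W(s_-+i\eta)-W(s_++i\eta)\big]\,d\eta .$$
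It has zero mean given $B$. We have $\|N_{\eta_0}^\circ\|\le C$ by (4.2), and $\int_{\eta_1}^{\eta_0}\sqrt{\varepsilon(\eta)}\,d\eta/\eta\le C$. So (4.12) and (4.13) give
$$\|N_{\eta_1}^\circ-\mathcal W\|\le C. \tag{4.15}$$
This proves the second estimate in (4.1).

For the first, we compute $\langle\mathcal WN_{\eta_1}\rangle$. By (4.3), $\langle Y_{G(z)}N_{\eta_1}\rangle=\langle\operatorname{tr}G(z)h_{\eta_1}'(A)\rangle$. This is the value at $z_1=s_-+i\eta_1$, minus the value at $z_1=s_++i\eta_1$, of
$$\frac n{2\pi i}\left[\frac{m(z)-m(z_1)}{z-z_1}-\frac{m(z)-\overline{m(z_1)}}{z-\bar z_1}\right].$$
If $z$ and $z_1$ lie above different end points, the expression is $O(n)$. Above the same end point it equals
$$\frac{in\operatorname{Im}m(z_1)}{\pi(\eta+\eta_1)}-\frac{n\eta_1}{\pi(\eta+\eta_1)}\,\frac{m(z)-m(z_1)}{\eta-\eta_1}.$$
The second term is $O(n\eta_1/\eta^2)$ by (4.5) and (4.10). Divide by $2iny$, use (4.11) and integrate over $\eta$. Each end point contributes $(2\pi^2)^{-1}\log(1/\eta_1)+O(1)$, so
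$$\langle\mathcal WN_{\eta_1}\rangle=\pi^{-2}\log n+O(\log\log n).$$
By (4.15) the left side equals $\|N_{\eta_1}^\circ\|^2+O(\|N_{\eta_1}^\circ\|)$. Together with (4.14), this proves the first estimate in (4.1). ∎

## 5. Spacing functions for large $n$

We first check the hypotheses of Proposition 2. Let $\mathcal F_j$ denote the matrices other than $A_j$. Given $\mathcal F_j$, the matrix $A_j$ satisfies (i) with $B=c_{j-1}A_{j-1}+c_jA_{j+1}$, absent terms being omitted. By the Harish-Chandra–Itzykson–Zuber formula it satisfies (ii) conditionally on $\mathcal F_j$. For $j=1,p$ it also satisfies (ii) without conditioning, as one sees by integrating (1.4) over the other eigenvalues.

For ordered eigenvalues, $\operatorname{tr}A_jA_{j+1}\le\sum_rx_{jr}x_{j+1,r}$. So (1.3) gives $\operatorname{tr}U\ge a\sum_j\operatorname{tr}A_j^{d_j}-bn$. Next,
$$\big\langle e^{(n/2)\operatorname{tr}U}\big\rangle\le e^{Cn^2}.$$
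Indeed, the numerator of this average is bounded above by a Gaussian integral, and the partition function is bounded below by Jensen's inequality for the Gaussian ensemble. Jensen's and Markov's inequalities now give a constant $K$ such that $\langle\tau A_j^{d_j}\rangle\le K$, and such that $\langle\tau A_j^{d_j}\mid\mathcal F_j\rangle\le K$ with probability at least $1-e^{-n^2}$.

By (1.8) we can choose $\delta$, and then an arbitrarily small $\eta_0$, so that for large $n$ the intervals in (iii) contain on average at least $3\delta n\eta_0$ eigenvalues. By (3.1) the variance of these counts is at most $n/4$. Their conditional means are therefore at least $2\delta n\eta_0$ with probability $1-O(1/n)$. Proposition 2, applied with $B$ fixed, gives
$$\operatorname{Var}(N_j\mid\mathcal F_j)=(1+o(1))\,\pi^{-2}\log n\qquad\text{with probability }1-O(1/n). \tag{5.1}$$

**Proof of Theorem 3(a).** For each $j$, the variance of $\sum_it_iN_i$ is at least $t_j^2\langle\operatorname{Var}(N_j\mid\mathcal F_j)\rangle$. This and (5.1) give (1.9). Theorem 2(b), with $\ell=\sum_j|t_j|$, gives the Gaussian approximation. Eq. (1.10) follows by Fourier inversion on $[-\pi,\pi]$, using (3.2) for small $t$ and (3.1) elsewhere. ∎

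**Proof of Theorem 3(b).** Apply Proposition 2 to $A_1$ and $A_p$ without conditioning. This gives $\sigma_1$ and $\sigma_p$. The variable $\mathcal W$ attached to $A_1$ has zero mean given $\mathcal F_1$, so it is orthogonal to $N_p$. Hence $\operatorname{Cov}(N_1,N_p)=O(\sqrt{\log n}\,\log\log n)$.

Put $v=\pi^{-2}\log n$, $\epsilon_n=\log\log n/\sqrt{\log n}$ and $\varphi(t)=\langle\exp(it_1N_1^\circ+it_pN_p^\circ)\rangle$. For $|t|\le t_0$, a small constant, (3.2) gives
$$\log\varphi(t)=-\tfrac12v|t|^2\big[1+O(\epsilon_n+|t|)\big].$$
Consequently
$$\int_{|t|\le t_0}\big|\varphi(t)-e^{-v|t|^2/2}\big|\,dt\le C\int v|t|^2(\epsilon_n+|t|)\,e^{-v|t|^2/4}\,dt=O(\epsilon_n/v).$$

On the rest of $[-\pi,\pi]^2$ one coordinate, say $t_1$, has modulus at least $t_0/2$. The conditional form of (3.1), together with (5.1), gives
$$|\varphi(t)|\le\big\langle\,|\langle e^{it_1N_1}\mid\mathcal F_1\rangle|\,\big\rangle=O(n^{-c})$$
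for some $c>0$. Fourier inversion now yields (1.11), since $1/(2\pi v)=\pi/(2\log n)$. ∎

## Appendix

We construct a chain with $R=0$ when (1.6) fails. Conjugating the $z_j$ if necessary, we may suppose $\Theta^+>\pi$. Put $\phi_j=1+z_j\chi_j$.

**Choice of points.** List the finite end points of all the domains as $s_1,\dots,s_Q$, matrix by matrix, and in increasing order for each matrix. Put $e_i=4i-1$ if the corresponding function $\vartheta_j\chi_j$ jumps upward at $s_i$, and $e_i=4i$ otherwise. Take $n=2Q+1$.

For each $j$, choose an increasing homeomorphism $H_j$ of the line with $H_j(e_i+\frac12)=s_i$ for the end points $s_i$ of $I_j$. For $0<\epsilon<\frac12$ and $h=1,\dots,2n$, set
$$\xi_{jh}=H_j\big(h+(-1)^ha_j\big),\qquad a_p=-a_1=\tfrac12-\epsilon,\qquad a_j=0\ \ (1<j<p). \tag{A.1}$$
The numbers $\Psi_h=\prod_j\phi_j(\xi_{jh})$ do not depend on $\epsilon$. Each step $h\to h+1$ crosses at most one end point. The upward jumps are crossed at odd $h$ and the others at even $h$. Therefore
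$$\gamma_r:=\arg(\Psi_{2r}/\Psi_{2r-1})\in[0,\pi),\qquad\sum_{r=1}^n\gamma_r=\Theta^+>\pi. \tag{A.2}$$

**Three limits.** First take $V_j(x)=\Lambda\prod_h(x-\xi_{jh})^2+v_j(x)$, with $v_j$ an interpolation polynomial of degree less than $2n$. Condition (1.3) holds for all couplings. As $\Lambda\to\infty$, the measure $\sqrt\Lambda\,e^{-V_j}dx$ tends to $\sum_hm_{jh}\delta_{\xi_{jh}}$, and the correspondingly rescaled integrals in (2.1) converge. The masses $m_{jh}>0$ can be prescribed freely, with $v_j$ depending continuously on them.

Second, let $u_j$ be a primitive of an increasing homeomorphism of the line taking each $\xi_{jh}$ to $\xi_{j+1,h}$, and let $u_j^*$ be its Legendre transform. By Young's inequality,
$$\xi_{jh}\,\xi_{j+1,h'}-u_j(\xi_{jh})-u_j^*(\xi_{j+1,h'})$$
is zero for $h=h'$ and negative otherwise. Take all $c_j=c$, and
$$m_{jh}=\exp\big[-c\,(u_j+u_{j-1}^*)(\xi_{jh})\big],\qquad u_p=u_0^*=0 .$$
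Multiply $m_{1h}$ by a further parameter $w_h>0$. As $c\to\infty$, the entries in (2.1) tend to $\sum_h\xi_{1h}^i\xi_{ph}^k\,w_h\Psi_h$. By the Cauchy–Binet formula, the determinant tends to
$$\sum_{|J|=n}\Delta(\xi_{1,J})\,\Delta(\xi_{p,J})\prod_{h\in J}w_h\Psi_h. \tag{A.3}$$

Third, let $\epsilon\to0$. The points $\xi_{1,2r-1}$ and $\xi_{1,2r}$ merge, as do $\xi_{p,2r}$ and $\xi_{p,2r+1}$, and no others. A surviving set $J$ thus contains exactly one element of each pair $\{2r-1,2r\}$, and never both $2r$ and $2r+1$. These sets are
$$J_k=\{1,3,\dots,2k-1\}\cup\{2k+2,2k+4,\dots,2n\},\qquad k=0,\dots,n .$$
Take $w_{2r-1}=1$. Up to a non-zero constant, the limit of (A.3) is
$$1+\sum_{k=0}^{n-1}t_ke^{i\beta_k},\qquad\beta_k=\gamma_{k+1}+\dots+\gamma_n. \tag{A.4}$$
Here $t_k$ is a positive constant times $\prod_{r>k}w_{2r}$, so the $t_k$ are free positive parameters.

**An exact zero.** By (A.2), the angles $0,\beta_{n-1},\dots,\beta_0$ increase in steps smaller than $\pi$ and cover a range larger than $\pi$. The corresponding unit vectors therefore lie in no closed half plane through the origin. Hence (A.4) vanishes at some positive $(t_k)$, and its derivative maps $\mathbb R^n$ onto $\mathbb C$.

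Choose a small two-dimensional disc of parameters, centred at this zero, on which (A.4) is injective. The image of its boundary winds once around $0$. All three limits are uniform on this disc. Choose $\epsilon$ small, then $c$ large, then $\Lambda$ large. The determinant in (2.1) then has the same winding number, and so vanishes at some point of the disc. That point defines a chain with $R(z_1,I_1;\dots;z_p,I_p)=0$, which completes the proof of Theorem 1. ∎
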